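# A sharp worst-case exponent for simulation-based structural estimation with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much simulation is needed, in the worst case over state spaces of any size, to turn an initial value into an estimator that is first-order equivalent to full-solution maximum likelihood or GMM. The model is smooth and locally identified, and its equilibrium mapping can be simulated one coordinate at a time. The simulated gradients are bounded by $L>1$, and the resolvent of the mapping's Jacobian is uniformly bounded outside a set $K\subset\mathbb C$. Let $h$ be the probability that planar Brownian motion started at $1$ reaches the circle of radius $L$ before it hits $K$. Let $\rho$ bound both the sup-norm error of an independent initial value and the gradient of the population objective in the equilibrium variables. If $h>0$ and $\rho$ is small but at least $N^{-1/2}\log^2N$, the cost with $N$ observations is
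$$N\,(N\rho^2)^{(1-h)/h}$$
up to an arbitrarily small power of $N$. A simulated sequential algorithm attains this cost without requiring a stable equilibrium. The matching lower bound holds for every adaptive randomized algorithm, already in logit dynamic games, when the regularity constant of the class is large enough. If $h=0$, no budget independent of the state space improves on the rate of the initial value.

**Keywords:** Sequential estimation; Zero-Jacobian property; Dynamic games; Curse of dimensionality; Harmonic measure

## 1 Introduction

Many structural estimators solve
$$\min_{\theta,Y}\ Q(\theta,Y)\quad\text{s.t.}\quad G(Y;\theta)\equiv Y-\Phi(Y;\theta)=0,$$
where $\theta$ is a short parameter vector and $Y\in\mathbb R^{n_Y}$ collects equilibrium objects such as value functions. The nested fixed point (NFXP) method solves the constraint at each trial value of $\theta$. Sequential algorithms with the Zero-Jacobian Property (ZJP) instead improve an initial value $\gamma_0=(\theta_0,Y_0)$ by Newton-type steps.

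Fukasawa (2026) shows that two quantities govern the local speed of all these algorithms: the current error and the gradient $\nabla_YQ$. Under correct specification the gradient is asymptotically zero, and one step from an $o_p(N^{-1/4})$-accurate initial value is efficient. Each step, even in Jacobian-free form, still works with vectors of length $n_Y$.

In a dynamic game with many state variables, such vectors cannot be stored. One can only simulate the model at chosen states. This raises three questions. Can full-solution efficiency still be reached? What does it cost? How much of the cost does a better initial value save?

The answers depend on three numbers. The first is the sup-norm error $\delta$ of the initial value. The second is the size $\lambda$ of the population gradient $\nabla_YQ^*$, which is zero under correct specification. The third is an *escape probability* $h$, computed from a set $K$ that encloses the spectrum of $\nabla_Y\Phi$ and a bound $L$ on the simulated gradients of $\Phi$.

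Put $\rho=\max(\delta,\lambda)$. Under Assumptions 1–4 below, with $h>0$, $\rho$ small and $\delta\ge N^{-1/2}\log^2N$, the worst-case number of simulator calls is
$$N^{1\pm\eta}\,(N\rho^2)^{(1-h)/h}.\tag{1}$$
Here $\eta>0$ is arbitrary, and the constants depend on $\eta$ but not on $n_Y$. The upper bound holds for every value of the regularity constant $M$ in the assumptions. The lower bound holds once $M$ is large enough, given $\eta$. Table 1 lists the main cases.

**Table 1: Worst-case exponent of $N$**

| Spectrum | Misfit $\lambda$ | Initial error $\delta$ | Exponent |
|---|---|---|---|
| $h>0$ | $0$ | $N^{-b}$, $0<b<\frac12$ | $2b+(1-2b)/h$ |
| $h>0$ | $0$ | small constant | $1/h$ |
| $h>0$ | small constant | either of the above | $1/h$ |
| $h=0$ | $0$ | either of the above | no finite bound |

Three conclusions follow. First, the rate $N^{-1/4}$ is not a computational threshold. The exponent is linear in $b$, and a sufficiently close initial value works even if it is inconsistent. Second, an accurate initial value lowers the cost only to the extent that the misfit is also small. The two quantities that govern the speed of ZJP algorithms therefore constrain every algorithm. Third, stability of the equilibrium is not needed, since $h>0$ whenever $K$ does not separate $1$ from infinity.

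The results are local: the initial value is taken as given, and it selects the equilibrium. The constants may be large and grow with the number of players. No claim is made about running times at typical sample sizes.

Section 2 discusses related work. Section 3 presents the algorithm without statistical assumptions. Section 4 gives the bounds for estimation, and Section 5 concludes. Proofs are in Appendix A.

## 2 Literature

ZJP algorithms were developed by Aguirregabiria and Mira (2002), Kasahara and Shimotsu (2008), Dearing and Blevins (2025) and Fukasawa (2026). Kasahara and Shimotsu (2012) and Aguirregabiria and Marcoux (2021) address unstable iterations. These methods update all of $Y$. The forward simulation estimators of Hotz et al. (1994) and Bajari, Benkard and Levin (2007) avoid doing so, but they inherit first-stage errors and are generally inefficient.

Rust (1997) proposed randomization as a remedy for the curse of dimensionality, and Bray (2022) showed how restrictive its conditions are. Simulation bounds independent of the state space are known for discounted Bellman equations (Kearns, Mansour and Ng, 2002; Grill et al., 2019; Beck et al., 2023; Meunier, Reisinger and Zhang, 2025; Dam, 2026). They rely on contraction, which the equilibrium mapping of a general game lacks. Linearization around a coarse solution appears in Grill et al. (2019). The telescoping recursion below is the multilevel Picard method (Giles, Jentzen and Welti, 2019; Beck et al., 2023), which builds on multilevel Monte Carlo (Giles, 2008).

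Random-walk solvers for linear systems go back to von Neumann and Ulam (Forsythe and Leibler, 1950). Recent single-coordinate solvers treat diagonally dominant systems (Andoni, Krauthgamer and Pogrow, 2018; Kwok, Wei and Yang, 2025). Analytic continuation of a divergent Neumann series is a classical Monte Carlo device (Sabelfeld, 1991), and harmonic measure is known to govern the conditioning of analytic continuation (see Trefethen, 2020). Potential theory and polynomial approximation also describe algorithms with exact matrix-vector products (Driscoll, Toh and Trefethen, 1998; Dereziński, Epperly and Meyer, 2026).

The lower bound adapts two further ideas: information decay on trees (Evans et al., 2000) and the realization of spectra by polynomial matrices (Kim, Ormes and Roush, 2000). To my knowledge, the optimal exponent for a general spectral set, its attainment in nonlinear models, and its dependence on $\delta$ and $\lambda$ are new.

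## 3 A simulated sequential algorithm

### 3.1 Problem setting

Write $\|\cdot\|$ for the sup norm and its induced matrix norm. Parameters carry the Euclidean norm $|\cdot|$, and $\|\gamma\|=\max(|\theta|,\|Y\|)$.

Fix $L>1$, $M\ge1$ and a compact set $K\subset\{z\in\mathbb C:|z|<L\}$. The set $K$ is symmetric about the real axis. It is the closure of an open set bounded by finitely many disjoint smooth Jordan curves, with $0\in\operatorname{int}K$ and $1\notin K$. It need not be connected.

The letters $c$ and $C$ denote positive constants that depend only on $K$, $L$, $M$ and the exponents being fixed. They never depend on $n_Y$.

**Assumption 1 (Simulator).** We have $n_\theta\le M$ and $G(Y^*;\theta^*)=0$ at a point $\gamma^*=(\theta^*,Y^*)$. A *call* at coordinate $i$ returns an independent draw of a list $J$ of at most $M$ coordinates and a function $\varphi$, such that
$$\Phi_i(Y;\theta)=E_i[\varphi(Y_J;\theta)].$$
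For every draw, and every $\gamma$ within $1/M$ of $\gamma^*$:

(a) $\varphi$ and its partial derivatives up to order three are continuous and bounded by $M$;

(b) $\|\nabla_y\varphi(Y_J;\theta)\|_1\le L$.

**Assumption 2 (Spectrum).** For all $z\notin\operatorname{int}K$, $\|(zI-\nabla_Y\Phi(Y^*;\theta^*))^{-1}\|\le M$.

**Assumption 3 (Initial value).** A nonrandom $\gamma_0$ with $\|\gamma_0-\gamma^*\|\le\delta$ is given, and any coordinate of $Y_0$ can be looked up.

An algorithm learns about $\Phi$ only through calls. It may choose the coordinates adaptively and at random. Its *cost* is the expected number of calls.

Assumption 2 at $z=1$ bounds $(\nabla_YG)^{-1}$. By the implicit function theorem, there is a locally unique solution $\mathcal Y(\theta)$ on a ball $|\theta-\theta^*|\le r_0$. The radius $r_0$ and the bounds on the first three derivatives of $\mathcal Y$ depend only on $M$.

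Let $u(z)$ be the probability that planar Brownian motion started at $z$ hits $K$ before the circle $|z|=L$. This is the harmonic measure of $K$. The escape probability is
$$h\equiv1-u(1).$$
Thus $h<1$, and $h>0$ exactly when $1$ lies in the unbounded component of $\mathbb C\setminus K$.

### 3.2 The linear step

Let $A_0=\nabla_Y\Phi(Y_0;\theta_0)$. The following procedure replaces the Krylov solver of a Jacobian-free algorithm. Throughout, the *error* of a simulated quantity is its root mean squared error.

**Lemma 1.** *Suppose Assumptions 1–3 hold, $h>0$, $\kappa_0>2/h$, and $\delta$ is below a small constant. Suppose that at each coordinate $j$ one can draw independent copies of a variable $\Delta_j$ with mean $f_j$ and $E\Delta_j^2\le\sigma^2$. For $\tau\in(0,1]$, a procedure $\mathrm{Solve}_i(\Delta,\tau)$ estimates $((I-A_0)^{-1}f)_i$ with error at most $\tau\sigma$. It uses at most $C_0\tau^{-\kappa_0}$ calls and draws of $\Delta$ in expectation.*

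### 3.3 The nonlinear step

For a scale $s>0$, write $Y=Y_0+sZ$. The constraint becomes
$$Z_i=(A_0Z)_i+E_i[r(Z_J)],\tag{2}$$
where
$$r(z)=\frac{\varphi(Y_{0,J}+sz;\theta)-Y_{0,i}}{s}-\nabla_y\varphi(Y_{0,J};\theta_0)\,z.\tag{3}$$

The iteration $Z\leftarrow(I-A_0)^{-1}E[r(Z_J)]$ is the same as $Y\leftarrow Y-(\nabla_YG(\gamma_0))^{-1}G(Y;\theta)$. This is the mapping of Dearing and Blevins (2025) with its Jacobian frozen. The key observation is that the ZJP holds approximately for each draw, because every $r$ has a small Lipschitz constant. Differences between iterates therefore have small variance as well as small mean.

> **Algorithm 1.** Fix $q\in(0,1)$ and a bound $V\ge1$ on $|r(0)|$. Let $Z^{(0)}=0$. Produce $Z_i^{(n)}$ recursively, with fresh randomness in each recursive evaluation.
>
> 1. A draw of $\Delta_j^{(0)}$ is the average of $r(0)$ over $\lceil V^2\rceil$ calls at $j$.
> 2. For $l\ge1$, a draw of $\Delta_j^{(l)}$ makes one call at $j$ and returns $r(Z_J^{(l)})-r(Z_J^{(l-1)})$.
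> 3. Return $\sum_{l=0}^{n-1}\mathrm{Solve}_i\big(\Delta^{(l)},\tfrac14(q/2)^{n-l}\big)$, projected onto $[-1,1]$.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $h>0$ and $\kappa>2/h$. There is a constant $\rho_0>0$ such that the following holds whenever $\delta\le\rho\le\rho_0$ and $|\theta-\theta_0|\le2\rho$.*

*(a) For $0<e\le\rho$, any $\mathcal Y_i(\theta)$ can be estimated with error $e$ at cost $Ce^{-2}(\rho/e)^{\kappa-2}$. The output lies within $1/M$ of $Y_i^*$.*

*(b) For $0<e\le1$, any entry of $\nabla_\theta\mathcal Y(\theta)$ can be estimated with error $e$ at cost $Ce^{-\kappa}$. The output is bounded by $C$.*

The initial value helps with the level of $\mathcal Y$ but not with its derivative. A small $\nabla_YQ^*$ is what makes a rough derivative sufficient.

## 4 The cost of structural estimation

Let
$$Q(\theta,Y)=F\Big(\frac1N\sum_{n=1}^N m(w_n;\theta,Y_{J(w_n)})\Big),\qquad Q^*(\theta,Y)=F\big(E\,m(w;\theta,Y_{J(w)})\big).$$
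For maximum likelihood, $m$ is minus the log-likelihood and $F$ is the identity. For GMM, $F$ is a quadratic form. Write $Q_{NFXP}(\theta)=Q(\theta,\mathcal Y(\theta))$, and define $Q^*_{NFXP}$ in the same way.

**Assumption 4 (Objective).**

(a) The $w_n$ are i.i.d. The list $J(w)$ and the vector $m$ have length at most $M$.

(b) Within $1/M$ of $\gamma^*$, $m$ and its partial derivatives up to order three are continuous and bounded by $M$. The function $F$ is nonrandom and satisfies the same bounds on a known box containing these values of $m$.

(c) At $\theta^*$, $Q^*_{NFXP}$ has zero gradient and Hessian at least $I/M$.

(d) $\|\nabla_YQ^*(\gamma^*)\|_1\le\lambda$.

Correct specification gives $\lambda=0$ (Fukasawa, 2026, Section 4.1). Otherwise $\theta^*$ is a pseudo-true value. An initial value or weight matrix computed from a separate sample is covered by conditioning on that sample.

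Let $\mathcal M(\delta,\lambda)$ be the class of problems, with any finite $n_Y$, that satisfy Assumptions 1–4. Let $\widehat\theta$ minimize $Q_{NFXP}$ over $|\theta-\theta^*|\le r_0$, where $r_0$ is a sufficiently small constant. This is the full-solution estimator on the equilibrium branch through $\gamma^*$.

### 4.1 Upper bound

**Proposition 2.** *Let $h>0$ and $\eta>0$. There are constants $\rho_0$ and $C$ with the following property. If $\rho=\max(\delta,\lambda,N^{-1/2})\le\rho_0$, there is an estimator $\widetilde\theta$, tuned using $K,L,M,\eta,\rho$, with cost at most*
$$C\,N^{1+\eta}(N\rho^2)^{(1-h)/h}$$
*such that $\sqrt N(\widetilde\theta-\widehat\theta)\to_p0$ uniformly over $\mathcal M(\delta,\lambda)$. Both $\delta$ and $\lambda$ may depend on $N$.*

In particular, $\widetilde\theta$ is efficient whenever $\widehat\theta$ is, however quickly $n_Y$ grows with $N$.

### 4.2 Lower bounds

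The hard problems are games of a simple form. At state $i$, a player chooses $a\in\{-1,1\}$. Nature then draws $(g,\alpha,j)$, and the next player chooses $a'$ at state $j$. The first player receives $a(g(\theta)+\alpha a')$ plus a private type I extreme value shock. If $Y_i$ is the expected payoff from $a=1$, the mean action is $\tanh Y_i$. Equilibrium requires
$$Y_i=E_i[g(\theta)+\alpha\tanh Y_j],\qquad|\alpha|\le L.\tag{4}$$

**Proposition 3.** *Let $h>0$ and $\eta>0$, and let $M$ and $N$ be sufficiently large given $K,L,\eta$. Let $N^{-1/2}\log^2N\le\delta\le1$, $0\le\lambda\le1$ and $\rho=\max(\delta,\lambda)$. Suppose an estimator satisfies*
$$\Pr\big(|\widetilde\theta-\theta^*|\le N^{-1/2}\log N\big)\ge3/4$$
*throughout $\mathcal M(\delta,\lambda)$. Then its cost is at least*
$$N^{1-\eta}(N\rho^2)^{(1-h)/h}$$
*on some one-parameter likelihood problem of the form (4) in this class.*

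Propositions 2 and 3 give (1). They also show that, in this range, $\sqrt N$-consistency and full efficiency have the same exponent.

**Proposition 4.** *Let $h=0$, and let $M$ be sufficiently large given $K,L$. There is $c>0$ such that the following holds for all $N$ and $\delta\in(0,1]$. Every estimator whose cost is bounded over $\mathcal M(\delta,0)$ has $\Pr(|\widetilde\theta-\theta^*|\ge c\delta)\ge1/4$ on some problem of the form (4) in this class.*

### 4.3 Examples

**Example 1 (Dynamic games).** In a logit game with bounded smooth payoffs, the choice-specific values satisfy
$$v^j(\omega,a^j)=\sum_{a^{-j}}\Lambda^{-j}(\omega,a^{-j};v)\Big(\bar u^j(\omega,a;\theta)+\beta E\big[S(v^j(\omega'))\mid\omega,a\big]\Big).$$
Here $\Lambda^{-j}$ gives the rivals' choice probabilities and $S$ is the log-sum-exp function. A call draws one next state for each $a^{-j}$. Assumption 1 then holds with constants independent of the number of states. Assumption 2 is a restriction on the equilibrium being played.

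**Example 2 (Stable equilibria).** If $K$ is the disc $|z|\le r$ with $r<1$, then $h=\log(1/r)/\log(L/r)$. The cost is $N^{1\pm\eta}(N\rho^2)^{\log L/\log(1/r)}$. In a single-agent model with known transitions, the simulated gradients have $\ell_1$ norm $\beta<1$. One may fix $r\in(\beta,1)$ and take $L$ close to $1$, so the cost is $O(N^{1+\eta})$.

**Example 3 (Unstable equilibria).** Let $K$ be a thin neighborhood of $[-3,\frac12]\cup[2,3]$, with $L=4$. If there are eigenvalues on both sides of $1$, no fixed relaxation of the iteration $Y\leftarrow\Phi(Y;\theta)$ is locally contractive. Nevertheless $h>0$, and Proposition 2 applies.

## 5 Conclusions

For smooth simulable models with a bounded resolvent and a uniformly accurate initial value, one formula gives the worst-case exponent of efficient estimation. The equilibrium enters through a harmonic measure. The initial value and the specification enter through $\max(\delta,\lambda)$.

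Two questions remain open. One is whether accuracy of the initial value on average over states can replace uniform accuracy. The other is which economic restrictions allow a smaller exponent than the worst case.

## Appendix A: Proof

### A.1 A rational function that encodes $h$

**Lemma 2.** *For every $\eta>0$ there are $\ell>0$ and a product*
$$B(z)=\prod_j\frac{L(z-z_j)}{L^2-\bar z_jz},$$
*with finitely many zeros $z_j\in\operatorname{int}K$ and real coefficients, such that*
$$\big|\log|B(z)|+\ell u(z)\big|\le\eta\ell\qquad\text{for }|z|\le L,\ z\notin\operatorname{int}K.\tag{5}$$

*Proof.* Let $K_d=\{z\in K:\operatorname{dist}(z,\partial K)\ge d\}$, and let $u_d$ be its hitting probability. The strong Markov property gives $0\le u-u_d\le\sup_K(1-u_d)$.

By smoothness of $\partial K$, there is $r>0$ such that every point of $K$ lies in a closed disc of radius $r$ contained in $K$. The concentric disc of radius $r-d$ lies in $K_d$. Let $r'$ be the distance from $K$ to the circle $|z|=L$. The exit law of an annulus gives, on $K$,
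$$u_d\ge\frac{\log((r+r')/r)}{\log((r+r')/(r-d))}.$$
Hence we can fix $d$ with $u-u_d\le\eta/2$.

The probability of hitting a compact set before leaving a disc is the Green potential of a finite measure on that set (Mörters and Peres, 2010, Chapter 8). So, off $K_d$,
$$u_d(z)=\int_{K_d}\log\left|\frac{L^2-\bar xz}{L(z-x)}\right|\nu(dx),$$
and $\nu$ may be taken symmetric under conjugation. The integrand is uniformly continuous for $x\in K_d$ and $z$ in the range of (5). We can therefore replace $\nu$ by a symmetric atomic measure with rational weights, at a uniform error of at most $\eta/2$. Let $\ell$ be a common denominator, and list the atoms with multiplicity as $z_j$. ∎

Note that $|B|=1$ on $|z|=L$ and $|B|\ge1$ outside this circle.

### A.2 The linear step (Proof of Lemma 1)

We have $\|A_0-\nabla_Y\Phi(\gamma^*)\|\le C\delta$. For small $\delta$, the resolvent of $A_0$ is therefore bounded by $2M$ off $\operatorname{int}K$.

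Choose $\eta\in(0,h/2)$ with $2/(h-2\eta)\le\kappa_0$, and take $B$ from Lemma 2. Choose $L_1>L$ so that $B$ is analytic on $|z|\le L_1$ and $|B|\le e^{\eta\ell}$ there. For an integer $k\ge1$, let $R=(B/B(1))^k$. By (5),
$$|R|\le e^{-k\ell(h-2\eta)}\ \text{ on }\partial K,\qquad|R|\le e^{k\ell(1-h+2\eta)}\ \text{ on }|z|=L_1.$$

Since $R(1)=1$, the function $\psi(z)=(1-R(z))/(1-z)=\sum_jc_jz^j$ is analytic on $|z|\le L_1$. Cauchy's formula for $R(A_0)$ along $\partial K$ gives
$$\|(I-A_0)^{-1}-\psi(A_0)\|=\|(I-A_0)^{-1}R(A_0)\|\le Ce^{-k\ell(h-2\eta)}.$$
Take the least $k$ for which the right side is at most $\tau/2$. Cauchy's coefficient estimates then give
$$S\equiv\sum_j(j+1)|c_j|L^j\le Ce^{k\ell(1-h+2\eta)}\le C\tau^{1-1/(h-2\eta)}.$$

One trial proceeds as follows. Select a length $j$ with probability $|c_j|L^j/S$, and return zero if no length is selected. Walk $j$ steps from $i$. At each step, make a call and move to the $p$th coordinate of $J$ with probability $|\partial_p\varphi(Y_{0,J};\theta_0)|/L$, recording the sign of that derivative. With the remaining probability, stop and return zero. After $j$ steps, draw $\Delta$ at the endpoint. Return it multiplied by $S\operatorname{sign}(c_j)$ and by the recorded signs.

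A trial has mean $(\psi(A_0)f)_i$ and second moment at most $S^2\sigma^2$. Its expected number of calls and draws is at most one. Average $\lceil4S^2/\tau^2\rceil\le C_0\tau^{-\kappa_0}$ trials. The standard deviation is at most $\tau\sigma/2$. So is the bias, since $\|f\|\le\sigma$. ∎

### A.3 The nonlinear step (Proof of Proposition 1)

Fix $\kappa_0\in(2/h,\kappa)$. We first analyze any system of the form (2), allowing $A_0$ to be replaced by a block diagonal matrix of copies of $A_0$. Suppose that $J$ has length at most $2M$ and that, on the unit box,
$$|r(z)-r(z')|\le\varrho\|z-z'\|,\qquad|E_ir(0)|\le\varrho,\qquad|r(0)|\le V.\tag{6}$$
Choose $q$ so small that
$$C_04^{\kappa_0}(4M+3)\sum_{j\ge1}(2^{\kappa_0}q^{\kappa-\kappa_0})^j\le1,\tag{7}$$
and set $\varrho=q/(4M\sqrt{2M})$. The map $Z\mapsto(I-A_0)^{-1}E[r(Z_J)]$ is then a contraction of the unit box into itself. Let $Z$ be its fixed point.

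We claim that every coordinate of $Z^{(n)}$ has error at most $q^n$ and cost at most $V^2q^{-n\kappa}$. This is clear for $n=0$. Suppose it holds below $n$.

*Error.* The variable $\Delta^{(0)}$ has $L^2$ norm at most $2$. For $1\le l<n$, bounding a squared maximum by a sum of squares shows that $\Delta^{(l)}$ has $L^2$ norm at most $\varrho\sqrt{2M}(q^l+q^{l-1})\le2q^l$. By Lemma 1, the errors of the solves sum to at most
$$\sum_{l<n}2q^l\cdot\tfrac14(q/2)^{n-l}\le q^n/2.$$
The means of the $\Delta^{(l)}$ telescope to $E[r(Z_J^{(n-1)})]$. Applying $(I-A_0)^{-1}$ to this vector gives a vector within $2M\varrho\sqrt{2M}\,q^{n-1}=q^n/2$ of $Z$. Projection onto $[-1,1]$ cannot increase the error.

*Cost.* One call together with one draw of $\Delta^{(l)}$ costs at most $(4M+3)V^2q^{-l\kappa}$, wherever it is made. Multiply by $C_04^{\kappa_0}(2/q)^{(n-l)\kappa_0}$ and sum over $l<n$. By (7), the total is at most $V^2q^{-n\kappa}$.

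This proves the claim. Hence error $e\le1$ costs at most $CV^2e^{-\kappa}$.

*(a)* For (3), the three quantities in (6) are at most $C(s+\rho)$, $C\rho/s$ and $C/s$. The second bound uses $\|G(Y_0;\theta)\|\le C\rho$. Thus (6) holds with $V=C/s$ for all $s\in[C_1\rho,s_0]$, where $C_1$ is large and $s_0$ is small. Take $\rho_0\le s_0/C_1$.

For $C_1$ large we have $\|\mathcal Y(\theta)-Y_0\|\le s$, so the fixed point is $(\mathcal Y(\theta)-Y_0)/s$. Choosing $s=C_1\rho$ and computing $Z$ with error $e/s$ proves (a).

*(b)* Take $s=s_0$ and append the unknown $W=s\,\partial_{\theta_k}\mathcal Y(\theta)$, which lies in the unit box. Differentiating the constraint gives $W_i=(A_0W)_i+E_i[\tilde r(Z_J,W_J)]$, where
$$\tilde r(z,w)=\big[\nabla_y\varphi(Y_{0,J}+sz;\theta)-\nabla_y\varphi(Y_{0,J};\theta_0)\big]w+s\,\partial_{\theta_k}\varphi(Y_{0,J}+sz;\theta).$$
Its Lipschitz constant and its value at zero are at most $C(s+\rho)$. For small $s_0$, the joint system for $(Z,W)$ satisfies (6) with constant $V$. This proves (b). ∎

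### A.4 Efficient estimation (Proof of Proposition 2)

Replace $\rho$ by $\max(\rho,N^{-1/2}\log N)$, which changes the claimed cost only by logarithmic factors. Fix $\kappa>2/h$ and $\eta'>0$. Set
$$\varepsilon=N^{-1/2-\eta'},\qquad\Gamma=(\rho/\varepsilon)^{\kappa-2},\qquad a_N=\sqrt{\log N/N}.$$
Let $\Theta_0$ be the ball of radius $2\rho$ around $\theta_0$. Fix an $\varepsilon$-net of $\Theta_0$ with at most $N^C$ points.

For $\theta$ in the net, let $\widetilde D(\theta)$ be the matrix of expected outputs of Proposition 1(b) at error $\varepsilon/\rho$. It does not depend on the sample. Its entries differ from those of $D(\theta)=\nabla_\theta\mathcal Y(\theta)$ by at most $\varepsilon/\rho$. Define
$$\widetilde g(\theta)=\nabla_\theta Q(\theta,\mathcal Y(\theta))+\nabla_YQ(\theta,\mathcal Y(\theta))\widetilde D(\theta).$$

*Step 1: The rough derivative suffices.* Let $x$ be a column of $\widetilde D(\theta)-D(\theta)$. Smoothness and Assumption 4(d) give
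$$|\nabla_YQ^*(\theta,\mathcal Y(\theta))x|\le(\lambda+C|\theta-\theta^*|)\|x\|\le C\varepsilon.$$
The sample counterpart is $\nabla F$, evaluated at an average of bounded i.i.d. vectors, times an average of i.i.d. vectors bounded by $C\|x\|$. Apply Hoeffding's inequality and a union bound over the net. With probability at least $1-C/N$, the sample and population quantities differ by at most $Ca_N\|x\|\le C\varepsilon$ at every net point. On this event,
$$|\widetilde g(\theta)-\nabla Q_{NFXP}(\theta)|\le C\varepsilon\quad\text{on the net}.\tag{8}$$

Hoeffding's inequality also puts the gradient and Hessian of $Q_{NFXP}$ at $\theta^*$ within $Ca_N$ of their population values, with probability at least $1-C/N$. Third derivatives are bounded. For small $r_0$ and large $N$, the Hessian therefore lies between $I/(2M)$ and $C_2I$ on $|\theta-\theta^*|\le r_0$. It follows that $|\widehat\theta-\theta^*|\le Ca_N\le\rho$. Take $3\rho_0\le r_0$, so that $\Theta_0$ lies in this ball and contains $\widehat\theta$. Call the intersection of these events $\mathcal E_N$.

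*Step 2: Simulating $\widetilde g$.* For any $e\in[\varepsilon,1]$, an entry of $(\mathcal Y(\theta),\widetilde D(\theta))$ can be estimated with error $Ce$ at cost $C\Gamma e^{-2}$, as follows.

- For $\mathcal Y$, use $Y_0$ if $e>\rho$, and Proposition 1(a) otherwise.
- For $\widetilde D$ with $e\ge\varepsilon/\rho$, use Proposition 1(b) at error $e$.
- For $\widetilde D$ with $e<\varepsilon/\rho$, average $\lceil(\varepsilon/(\rho e))^2\rceil$ runs of Proposition 1(b) at error $\varepsilon/\rho$.

Let $X^{(l)}$ denote these estimates at $e=2^{-l}$, for $0\le l\le\lfloor\log_2(1/\varepsilon)\rfloor$. The function
$$\Psi(w;y,d)=\big(m,\ \nabla_\theta m+\nabla_ym\,d\big)$$
is bounded and Lipschitz in $(y,d)$ on their range.

Condition on the sample. At level $l$, average $\lceil4^{-l}/\varepsilon^2\rceil$ independent copies of $\Psi(w;X^{(l)})-\Psi(w;X^{(l-1)})$, with $w$ drawn uniformly from the sample. Omit the second term at $l=0$. Each level has variance at most $C\varepsilon^2$ and cost at most $C\Gamma\varepsilon^{-2}$. The sum over levels estimates the sample average of $\Psi(w;\mathcal Y,\widetilde D)$ with bias at most $C\varepsilon$.

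The vector $\widetilde g$ is a Lipschitz function of that average on a known bounded box. Projecting onto the box and applying this function gives an estimate $\widehat g(\theta)$. Its error is at most $C\varepsilon\sqrt{\log N}$, and its cost is at most $C\Gamma\varepsilon^{-2}\log N$.

*Step 3: Updating $\theta$.* Start at a net point. Obtain $\theta_{k+1}$ by projecting $\theta_k-\widehat g(\theta_k)/C_2$ onto $\Theta_0$ and rounding to the net.

On $\mathcal E_N$, the exact projected gradient map fixes $\widehat\theta$ and has Lipschitz constant at most $1-1/(2MC_2)$. By (8) and Step 2, each update adds at most $C\varepsilon\sqrt{\log N}$ to the conditional error. After $C\log N$ updates, the error relative to $\widehat\theta$ is at most $C\varepsilon\sqrt{\log N}=o(N^{-1/2})$.

The total cost is at most
$$C\Gamma\varepsilon^{-2}\log^2N=CN^{1+\kappa\eta'}(N\rho^2)^{\kappa/2-1}\log^2N.$$
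Since $1\le N\rho^2\le N$, taking $\kappa$ close to $2/h$ and $\eta'$ small completes the proof. ∎

### A.5 Two lemmas for the lower bounds

For $T(z)=\sum_{j\ge1}T_jz^{-j}$, write $\|T\|_L=\sum_j|T_j|L^{-j}$. The first lemma turns a rational function into a finite block of states.

**Lemma 3.** *Let $T$ be a real rational function with poles in $\operatorname{int}K$, $T(\infty)=0$ and $\|T\|_L\le1/2$. There are a real square matrix $U$ and a real vector $\mathbf e$, with a distinguished index $0$, such that:*

*(a) $\sum_j|U_{ij}|+|\mathbf e_i|\le L$ for every $i$, and column $0$ of $U$ is zero;*

*(b) all eigenvalues of $U$ lie in $\operatorname{int}K$;*

*(c) $((zI-U)^{-1}\mathbf e)_0=T(z)$.*

*Proof.* Put $\zeta=L/z$. Then $\|\cdot\|_L$ is the sum of the absolute coefficients in $\zeta$, and we use the same norm for series with a constant term. Write $T=P(\zeta)/p(\zeta)$, where $p(\zeta)=\prod_j(1-z_j\zeta/L)$ and $z_j$ runs over the nonzero poles with multiplicity.

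The polynomial $p$ has no zero in $|\zeta|\le1$, so $\log p$ has finite norm. Choose $d\ge2$ with $\|1-p^{1/d}\|_L\le1/2$. Let $f$ and $T_D$ be the Taylor polynomials of degree $D\ge d$ of $p^{1/d}$ and $T$. Both $f^d-p$ and $P-pT_D$ are divisible by $\zeta^{D+1}$, and their norms tend to zero as $D\to\infty$.

For an input $y$, consider the system
$$\begin{aligned}
x_0&=T_D\,y+(P-pT_D)(\zeta/4)^{-d}x_1,\\
x_i&=(1-f)x_i+(\zeta/4)x_{i+1}\qquad(1\le i<d),\\
x_d&=(1-f)x_d+(f^d-p)(\zeta/4)^{-(d-1)}x_1+(\zeta/4)y.
\end{aligned}$$
All coefficients are real polynomials without a constant term. For large $D$, their norms sum to at most one in each equation. The system has determinant $p$. Elimination gives $px_1=(\zeta/4)^dy$, and hence $x_0=Ty$.

Now build a weighted graph. For each monomial $c\zeta^k$ that multiplies $x_j$ (or $y$) in equation $i$, add a path of $k$ edges from $i$ to $j$ (or to an exit) through $k-1$ new nodes. Give the first edge weight $Lc$ and the other edges weight $L$. Let $U$ hold the weights between nodes and $\mathbf e$ the weights into the exit. Then (a) holds.

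For $z\ne0$, eliminating the new nodes from $zx=Ux+\mathbf ey$ returns the displayed system. This proves (c). It also shows that each nonzero eigenvalue of $U$ solves $p(L/z)=0$, which proves (b). ∎

The second lemma bounds the information in adaptive queries. Consider a tree of depth $n$ with countably infinite branching and a sign $\sigma$ at the root. The sign at a vertex of depth $k$ is its parent's sign times an independent sign with mean $t_k$. A query names a leaf and returns its sign times a fresh sign with mean $t_{n+1}$. All $t_k$ lie in $(0,1/2]$.

**Lemma 4.** *Let an adaptive randomized procedure make a bounded random number $n_q$ of queries, and let $P_\sigma$ be the law of its transcript. Then*
$$\mathrm{KL}(P_+\|P_-)\le E_+[n_q]\prod_{k=1}^{n+1}(4t_k)^2.$$

*Proof.* Include the procedure's own randomness in the transcript. For $n=0$, each query contributes $t_1\log\frac{1+t_1}{1-t_1}\le4t_1^2$, and the chain rule gives the result.

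Let $n\ge1$. Given $\sigma$, the subtrees of the root's children are independent. The log-likelihood ratio is therefore a sum over children $c$ of the log-likelihood ratios of the answers from subtree $c$.

Fix $c$. Consider the procedure that queries only subtree $c$ and generates all other subtrees internally with $\sigma=+$. Let $R_\pm$ be the law of its transcript when $c$ has sign $\pm$. Under $P_+$, the expectation of the $c$th term is $\mathrm{KL}(P_+^c\|P_-^c)$, where
$$P_\pm^c=\tfrac{1\pm t_1}2R_++\tfrac{1\mp t_1}2R_-.$$
Bounding relative entropy by the $\chi^2$ divergence, and using $P_-^c\ge(R_++R_-)/4$, gives
$$\mathrm{KL}(P_+^c\|P_-^c)\le4t_1^2\int\frac{(R_+-R_-)^2}{R_++R_-}\le8t_1^2\int\big(\sqrt{R_+}-\sqrt{R_-}\big)^2\le8t_1^2\,\mathrm{KL}(R_+\|R_-).$$

Apply the induction hypothesis to the last term. Since $P_+^c\ge R_+/2$, the expected number of queries to subtree $c$ under $R_+$ is at most twice that under $P_+$. Summing over $c$ finishes the proof. ∎

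### A.6 The lower bound (Proof of Proposition 3)

Constants here depend only on $K,L,\eta$. The initial value is always $\gamma_0=(0,0)$. An action $a$ observed at state $i$ contributes $\log\cosh Y_i-aY_i$ to $m$.

We use the following fact about (4). Let $A$ be its Jacobian at $Y=0$, and suppose the resolvent of $A$ is bounded by $C$ off $\operatorname{int}K$. Rewrite (4) as
$$Y=(I-A)^{-1}\big[Eg+A(\tanh Y-Y)\big].$$
If $\|Eg\|$ is below a small constant, the contraction mapping theorem gives a unique small solution, and
$$Y=(I-A)^{-1}Eg+O(\|Eg\|^3).\tag{9}$$
The Jacobian there is $A+O(\|Eg\|^2)$. The payoffs below are affine in $\theta$ with bounded coefficients, so Assumptions 1 and 2 hold at this solution with a fixed $M$.

*Step 1: The block.* Take $B$ from Lemma 2 with a small tolerance $\eta'$. Let $c_0=\frac12\operatorname{dist}(0,\partial K)$, and set
$$T(z)=\frac{c_0}{z}\,e^{-k\ell(1+\eta')}B(z)^{-k}.$$
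By (5) and the remark after Lemma 2,
$$|T|\le1/2\ \text{ off }\operatorname{int}K,\qquad|T(1)|\ge c_0e^{-k\ell(h+2\eta')}.$$
On a circle of radius slightly below $L$ that encloses $K$, we have $|B|\ge e^{-\eta'\ell}$. Cauchy's estimates then give $\|T\|_L\le C_3e^{-k\ell}$, with $C_3$ independent of $k$.

Put $t=2C_3e^{-k\ell}$. Fix $k$ so large that $t<1/4$ and
$$|T(1)|\ge(4t)^{h+3\eta'}.\tag{10}$$
Let $(U,\mathbf e)$ realize $T/t$ as in Lemma 3. Call node $0$ the *gate* of the block.

*Step 2: The game.* Take a tree of depth $n$ with $H$ children per nonleaf vertex, and attach a sign $s_v$ to each vertex. Each nonleaf vertex carries a copy of the block. Each leaf carries a single state, also called a gate.

A call at node $i$ of the block at $v$ has $g=0$ and one of three outcomes.

- With probability $|U_{ij}|/L$, it returns node $j$ of the same block and $\alpha=L\operatorname{sign}(U_{ij})$.
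- With probability $|\mathbf e_i|/L$, it returns the gate of a uniformly chosen child $v'$ and $\alpha=L\operatorname{sign}(\mathbf e_i)s_vs_{v'}\xi$. Here $\xi$ is a fresh sign with mean $t$.
- Otherwise it returns node $i$ and $\alpha=0$.

At a leaf $v$ we have $\alpha=0$ and $Eg=s_v\mu$. The number $\mu$ and the law of $g$ are specified in Step 3.

Suppose $(zI-A)x=f$ with $z\notin\operatorname{int}K$. Solving within one block shows that the gate entries satisfy
$$|x_v|\le C\|f\|+|T(z)|\max_{v'}|x_{v'}|,$$
where $v'$ ranges over the children of $v$. At a leaf, $|x_v|\le\|f\|/|z|$. Since $|T(z)|\le1/2$, all gate entries, and then all entries, are at most $C\|f\|$. The resolvent bound thus holds uniformly in $n$, $H$ and the signs.

Let $\chi(y)$ be the gate entry of the small solution of $x=U\tanh x+t\,\mathbf e\tanh y$. The function $\chi$ is odd, and $\chi(y)=T(1)y+O(y^3)$. The equilibrium value at the root gate is $s_{\rm root}\chi^{\circ n}(\mu)$, where $\chi^{\circ n}$ is the $n$th iterate. The iterates decay geometrically, so the relative errors $O(y^2)$ are summable. For small $\mu\ne0$, uniformly in $n$,
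$$\tfrac12\le\frac{\chi^{\circ n}(\mu)}{T(1)^n\mu}\le2.\tag{11}$$

*Step 3: The estimation problems.* Let $\varepsilon_N=N^{-1/2}\log N$. Let $n$ be the largest integer with $\rho|T(1)|^n\ge C_4\varepsilon_N$, where $C_4$ is a large constant. For large $N$ we have $n\ge0$ and $\rho|T(1)|^n\le C\varepsilon_N$. Let $\sigma$ be an unknown sign. The extra state added in each case below has no incoming edge from the trees, so the resolvent bound is preserved.

*Case $\delta\ge\lambda$.* Use one tree with $s_{\rm root}=\sigma$. At a leaf, let $g=s_v\xi'$, where $\xi'$ is a fresh sign with mean $\mu=c\delta$. Add a state with $Y_{\rm obs}=\theta+\tanh Y_{\rm root}$. The data are independent fair signs observed at this state.

The model is correctly specified at $\theta^*=-\sigma\tanh\chi^{\circ n}(\mu)$, and $Q^*_{NFXP}(\theta)=\log\cosh(\theta-\theta^*)$. For small $c$, (9) gives $\|\gamma^*\|\le\delta$. The problem therefore lies in $\mathcal M(\delta,0)$. By (11), $|\theta^*|\ge\mu|T(1)|^n/4$.

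*Case $\lambda>\delta$.* Use $H$ disjoint trees. At a leaf, let $g=\theta s_v\xi'$, where $\xi'$ has mean $1/2$, so that $\mu=\theta/2$. Add a state with $Y_{\rm obs}=\theta$. An observation consists of a fair sign at this state, a uniformly chosen root $x$, and an action $a=\sigma s_x\xi''$ at the gate of $x$. Here $\xi''$ is a fresh sign with mean $\lambda/2$.

With $y(\theta)=\chi^{\circ n}(\theta/2)$,
$$Q^*_{NFXP}(\theta)=\log\cosh\theta+\log\cosh y(\theta)-\tfrac12\lambda\sigma y(\theta).$$
At zero, its first derivative is $-\lambda\sigma T(1)^n/4$ and its second derivative lies in $[1,5/4]$. Its third derivative is bounded uniformly in $n$, by the implicit function theorem. The second derivative therefore lies in $[1/2,2]$ on a fixed interval around zero. For large $N$, the minimizer on that interval satisfies
$$\lambda|T(1)|^n/8\le|\theta^*|\le\lambda|T(1)|^n/2.$$
Thus $\|\gamma^*\|\le C\varepsilon_N\le\delta$ and $\|\nabla_YQ^*(\gamma^*)\|_1\le\lambda/2+C\varepsilon_N\le\lambda$. The problem lies in $\mathcal M(\delta,\lambda)$.

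In both cases, $\theta^*$ is $\sigma$ times a fixed number, and $|\theta^*|>\varepsilon_N$ if $C_4$ is large. The estimator therefore recovers $\sigma$ with probability at least $3/4$.

*Step 4: Reduction to Lemma 4.* Suppose the estimator has cost at most $\mathcal C$ on all these problems. Stop it after $\lfloor20\mathcal C\rfloor$ calls. By Markov's inequality, this loses at most $0.05$ of the success probability.

Draw all signs $s_v$ not yet specified independently and uniformly. Add inert states with $g=\alpha=0$, and label all states by a uniform random permutation. Choose $H$ so large that, with probability at least $0.99$, the exit draws and the sample never select the same vertex twice. Then add so many inert states that, with probability at least $0.99$, every call at a label not previously shown lands on an inert state. Both choices are allowed because $n_Y$ is unrestricted.

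Outside these exceptional events, the experiment can be generated as follows. When a child $v'$ is first selected, the revealed sign $s_vs_{v'}\xi$ is uniform and independent of $\xi$ and of the past, because $s_{v'}$ is fresh. Let $\pi_v$ be the product of the revealed signs on the path to $v$. In the second case, include the observed root action $a$ in this product; it is uniform and independent of $\xi''$ for the same reason.

Then $\pi_vs_v$ equals $\sigma$ times the product of the noise signs on the path. So the variables $\pi_vs_v$ follow the tree model of Lemma 4. A call at a leaf is answered by one query, multiplied by the known sign $\pi_v$. All other answers, the labels and the sample can be generated without queries.

The noise means are $(t,\dots,t,c\delta)$ in the first case and $(\lambda/2,t,\dots,t,1/2)$ in the second, with $n$ copies of $t$. We obtain a procedure that makes at most $20\mathcal C$ queries and recovers either value of $\sigma$ with probability at least $2/3$. Pinsker's inequality and Lemma 4 give
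$$2/9\le C\,\mathcal C\,\rho^2(4t)^{2n}.$$
By (10) and the choice of $n$,
$$\mathcal C\ge c\rho^{-2}|T(1)|^{-2n/(h+3\eta')}\ge c\rho^{-2}(\rho/\varepsilon_N)^{2/(h+3\eta')}.$$
Finally, $\rho^{-2}(N\rho^2)^{1/h}=N(N\rho^2)^{(1-h)/h}$ and $N\rho^2\le N$. Taking $\eta'$ small and then $N$ large proves the proposition. ∎

### A.7 The case $h=0$ (Proof of Proposition 4)

The component $\Omega$ of $\mathbb C\setminus K$ containing $1$ is bounded and symmetric. Its closure is disjoint from the closures of the other components.

Runge's theorem states that a function holomorphic near a proper compact subset of the Riemann sphere is a uniform limit there of rational functions with poles off that subset. Apply it, on the complement of $\operatorname{int}K$, to the function equal to $3$ near $\overline\Omega$ and $0$ near the rest. Symmetrize the approximant and subtract its value at infinity. This gives a real rational $T$ with poles in $\operatorname{int}K$ and $T(\infty)=0$, such that
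$$|T-3|\le1\ \text{ on }\overline\Omega,\qquad|T|\le1/2\ \text{ elsewhere off }\operatorname{int}K.$$
If the approximation is close enough, Cauchy's estimates also give $\|T\|_L\le1/2$.

Realize $T$ by Lemma 3. Arrange blocks $0,\dots,n-1$ in a ring, with the exit of block $k$ leading to gate $k+1$ modulo $n$. Calls are as in Step 2 above, without the factor $s_vs_{v'}\xi$. Set $g=\sigma\mu$ at gate $n-1$, with $\mu=c\delta$, and $g=0$ elsewhere.

If $(zI-A)x=f$ with $z\notin\operatorname{int}K$, the gate entries satisfy $x_k=T(z)x_{k+1}+O(\|f\|)$. Either $|T(z)|\le1/2$ or $|T(z)|\ge2$. In both cases, taking the maximum around the ring gives $\|x\|\le C\|f\|$, uniformly in $n$.

By (9), the equilibrium value at gate $0$ is
$$\sigma\mu\,\frac{T(1)^{n-1}}{1-T(1)^n}+O(\mu^3).$$
Since $T(1)\in[2,4]$, its magnitude is at least $\mu/5$ for small $c$. Attach an observed state to gate $0$ as in the first case of Step 3. For $\sigma=\pm1$, this gives two problems in $\mathcal M(\delta,0)$ with the same data distribution. Their values of $\theta^*$ have opposite signs and magnitude at least $\mu/8$.

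Truncate the estimator, add inert states and permute the labels as in Step 4. Take $n$ larger than the call limit plus one. Unless it guesses an active label, the estimator never calls gate $n-1$, and its transcript does not depend on $\sigma$.

Suppose it had $|\widetilde\theta-\theta^*|<\mu/8$ with probability above $3/4$ on all these problems. Then two disjoint events would each have probability above $2/3$ under one law, which is impossible. ∎
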